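\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Fe}{\mathcal{F}_\epsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Li}[1]{\mathrm{Lag}_{#1}}
\newcommand{\Oi}{\Omega^\circ}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Local minimizers in the Lagrangian discretization\\ of variational mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarrazin's discretization of a variational mean field game replaces the population by $N$ trajectories, and the congestion by its Wasserstein Moreau envelope with parameter $\epsilon$. The resulting energy is not convex. Its convergence theory concerns global minimizers, while algorithms look for local ones. We consider a quadratic kinetic cost, a convex domain or a torus of dimension $d\geq2$, a congestion which contains a positive multiple of the entropy, and $\C^2$ potentials which need not be convex. For any fixed number of time steps, we prove that all local minimizers converge to the global solution of the time-discrete game when $\epsilon\to0$ and $\epsilon N^{1/d}\to\infty$. This scale is sharp on the two-dimensional torus: for $N^{-1}\ll\epsilon\lesssim N^{-1/2}$, we give an example in which the minimal energy converges to the right value but strict local minimizers stay above it. If the time step and an added entropy are sent to zero slowly enough (we give no rate), local minimizers converge, up to subsequences, to solutions of the continuous game. This last result covers power and hard congestion.
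\end{abstract}

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a continuum of small players. When the players move deterministically in a domain $\Omega$ and pay for the density $\rho$ at their own position, an equilibrium formally solves
\[
-\partial_t\varphi+\tfrac12|\nabla\varphi|^2=f'(\rho)+V,\qquad \partial_t\rho-\nabla\cdot(\rho\nabla\varphi)=0,\qquad \rho(0)=\mu^0,\quad\varphi(T)=\Phi,
\]
where $f$ is convex. This is the optimality system of a convex problem (see \cite{BCS}). Its unknown is a probability measure $Q$ on $\Gamma=\C([0;T],\Omega)$ with $e_0\#Q=\mu^0$, where $e_t(\gamma)=\gamma(t)$, and its energy is
\begin{equation}\label{eq:J}
J(Q)=\int_\Gamma\left[\int_0^T\left(\frac{|\gamma'|^2}{2}+V(\gamma)\right)dt+\Phi(\gamma(T))\right]dQ(\gamma)+\int_0^TF(e_t\#Q)\,dt .
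\end{equation}
In the simplest case $F(\rho)=\int_\Omega f(\rho)\,dx$. The convex indicator function of $[0;1]$ gives the hard congestion model of \cite{CMS}.

Sarrazin \cite{Sar} approximates this problem by means of $N$ piecewise affine trajectories with time step $\delta$. In the spirit of \cite{MM,LMSS}, he replaces $F$ by its Moreau envelope
\[
F_\epsilon(\mu)=\min_{\rho\in\Prob(\Omega)}\frac{W_2^2(\rho,\mu)}{2\epsilon}+F(\rho),
\]
and proves that global minimizers converge under conditions on the parameters. When the optimal velocity is Lipschitz, his condition on $\epsilon$ reads $\epsilon\gg N^{-2/d}$, up to a logarithm if $d=2$. However, the discretization destroys convexity, and the quasi-Newton method of \cite{Sar} can only be expected to find local minimizers. These could be wrong in at least three ways. Players may be caught in the wrong well of a potential. The Laguerre cells which define $F_\epsilon$ may degenerate. Finally, the positions may be right at every time step and yet be joined by the wrong trajectories, which the repulsion between players prevents from untangling.

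\medskip
\textbf{Convergence of local minimizers:} We show that a small amount of entropy, together with a larger value of $\epsilon$, removes all three obstacles. Assume that $d\geq2$, that $\Omega$ is convex or is a torus, that $V$ and $\Phi$ are $\C^2$, and that $f(s)-\theta s\log s$ is convex for some $\theta>0$. Fix the time step. Theorem \ref{thm:main} states that if
\begin{equation}\label{eq:scale}
\epsilon_N\to0\qquad\text{and}\qquad\epsilon_NN^{1/d}\to+\infty,
\end{equation}
then every sequence of local minimizers converges to the unique minimizer of the time-discrete game, and the reconstructed densities converge uniformly. The same is true of approximate second order critical points. We assume no convexity of the potentials, no smallness of $T$, and no a priori bound on the energy of the local minimizers.

In Corollary \ref{cor:time} we let the time step and an added entropy vanish slowly. Local minimizers then approximate the minimizers of \eqref{eq:J} for congestions which grow at least like the entropy, hard congestion included. Our proof is by compactness and does not say how slow is slow enough. In particular, we do not treat the regime $\delta=o(\epsilon)$ in which \cite{Sar} studies global minimizers.

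\medskip
\textbf{Spurious local minimizers:} In Section \ref{sec:spurious} we show that \eqref{eq:scale} cannot be relaxed in dimension two. For $N^{-1}\ll\epsilon\lesssim N^{-1/2}$ we construct, on the torus, strict local minimizers in which two halves of the crowd travel in opposite directions although it is optimal not to move. The minimal energy does converge in this example. The two scales have a simple meaning. If $h=N^{-1/d}$, a crystal of players stores an energy of order $h^2/\epsilon$, but it resists shear with a force of order $h/\epsilon$. We also show that the theorem fails for $d=1$, and that it fails for hard congestion without entropy.

\medskip
\textbf{Earlier work and method:} The closest work concerns a static problem, the approximation of a given density by $N$ equal Dirac masses. M\'erigot, Santambrogio and Sarrazin \cite{MSS} exhibit critical points of high energy for this problem, and prove that descent methods started from well separated points reach a low energy. Its stable critical points are the subject of work with Figalli, M\'erigot and Sarrazin reported in \cite{San}. The idea of using stability to exclude bad critical points comes from there, and we claim nothing new about the static problem. Here the density is unknown, it could a priori almost vanish, and the main question is whether the trajectories are right.

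For mean field games, Liu and Wang \cite[Remark 2]{LW} observe formally that a stationary flow of smooth diffeomorphisms with positive density is globally optimal. Positivity, regularity and invertibility are what we have to extract from the stability of a particle system. Other Lagrangian methods obtain guarantees from displacement monotonicity \cite{MO} or from Frank--Wolfe steps \cite{LP}. We know of no earlier convergence result for the local minimizers of the scheme of \cite{Sar}. Our assumption on $f$ resembles the one under which Lions obtained classical solutions of the continuous system, see \cite{Mu}.

The proof uses a single kind of variation: the players move, and the reconstructed density is stirred by a flow which preserves it. Such rearrangements are classical in optimal transport \cite{Br,AHT}. In Section \ref{sec:cells}, a vortex fitted to one Laguerre cell shows that the cells are much smaller than $\epsilon$ and that there is no vacuum. Oscillating flows then give compactness of the forces. In Section \ref{sec:limit} we show that a stable solution of the limit equations is a global minimizer. This is a backward induction in time, which alternates between Caffarelli's regularity theorem and Jacobi's reduction of the second variation.

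\section{Preliminaries}\label{sec:prelim}

Unless otherwise stated, $d\geq2$. The domain $\Omega$ is either a compact convex subset of $\R^d$ with nonempty interior $\Oi$, or the torus $\T^d=\R^d/\mathbb Z^d$, in which case $\Oi=\Omega$. The potentials $V,\Phi\in\C^2(\R^d)$ are bounded together with their first two derivatives, and periodic in the second case. The measure $\mu^0\in\Prob(\Omega)$ is arbitrary. We fix a positive Lipschitz function $a$ on $\Omega$ and set
\[
F(\rho)=\int_\Omega f\Big(\frac{\rho}{a}\Big)\,a\,dx\quad\text{if }\rho\ll dx,\qquad F(\rho)=+\infty\quad\text{otherwise}.
\]
The weight $a$ is a capacity. Small values of $a$ model obstacles, much as in the corridor experiment of \cite{Sar}. With $\bar s=1/\int_\Omega a$, our hypotheses on $f$ are the following.
\begin{itemize}
\item[\textbf{(H1)}] $f:\R\to\R\cup\{+\infty\}$ is convex, l.s.c., infinite on $(-\infty;0)$, and there exists $p_*\in\partial f(\bar s)$.
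\item[\textbf{(H2)}] For some $\theta>0$, the function $f_0(s)=f(s)-\theta s\log s$ is convex on $[0;+\infty)$.
\end{itemize}
Both are assumed everywhere, except in Corollary \ref{cor:time} and in the last remark of the paper. They make $f$ superlinear and strictly convex, so that the Legendre transform $f^*$ is finite and $\C^1$. We write $g=(f^*)'$. This function is nondecreasing, $g(p_*)=\bar s$, and
\begin{equation}\label{eq:g}
g>0,\qquad \log g\ \text{ is $1/\theta$-Lipschitz}.
\end{equation}
Indeed, $g(t)$ maximizes $ts-f(s)$. If $f(0)$ is finite, then $f(s)\leq f(0)+Cs+\theta s\log s$ on $[0;\bar s]$, so the maximizer is never $0$. Hence $t-\theta(1+\log g(t))\in\partial f_0(g(t))$, and the monotonicity of $\partial f_0$ gives the Lipschitz bound.

For $N$ points $Y=(y_1,\dots,y_N)$, which may lie outside $\Omega$, we put $\Fe(Y)=F_\epsilon(\frac1N\sum_i\delta_{y_i})$. The next lemma is the semi-discrete duality of \cite{Sar}. We recall its proof in order to allow for the weight $a$ and for coinciding points.

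\begin{lem}\label{lem:dual}
For $\phi\in\R^N$, let $p(x)=\max_i\big(\phi_i-\frac{|x-y_i|^2}{2\epsilon}\big)$. Then
\begin{equation}\label{eq:dual}
\Fe(Y)\geq\mathcal D(\phi):=\frac1N\sum_i\phi_i-\int_\Omega f^*(p)\,a\,dx .
\end{equation}
One can choose $\phi$ so that $p$ takes the value $p_*$ in $\Omega$, and so that $\Omega$ is partitioned, up to null sets, into compact convex cells $\Li i$ with
\begin{equation}\label{eq:cells}
p=\phi_i-\frac{|\cdot-y_i|^2}{2\epsilon}\ \text{ on }\Li i,\qquad\int_{\Li i}\rho\,dx=\frac1N,\qquad\text{where }\rho:=a\,g(p).
\end{equation}
Whenever \eqref{eq:cells} holds, $\Fe(Y)=\mathcal D(\phi)=F(\rho)+\sum_i\int_{\Li i}\frac{|x-y_i|^2}{2\epsilon}\rho\,dx$.
\end{lem}

\begin{proof}
The inequalities $|x-y_i|^2/2\epsilon\geq\phi_i-p(x)$ and $af(\rho'/a)\geq p\rho'-af^*(p)$ give \eqref{eq:dual}. Under \eqref{eq:cells}, they are equalities for $\rho'=\rho$ and $x\in\Li i$. This proves the last assertion.

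Now maximize $\mathcal D$ among the weights which agree at coinciding points. Since $f^*(p)\geq\bar sp-f(\bar s)$, we have $\mathcal D(\phi)\leq\frac1N\sum\phi_i-\max\phi_i+C(Y,\epsilon)$. The differences $\phi_i-\phi_j$ are thus bounded along a maximizing sequence. The derivative of $\mathcal D$ in the direction $(1,\dots,1)$ is $1-\int ag(p)$, which is nonpositive if $p\geq p_*$ and nonnegative if $p\leq p_*$. We may therefore assume that $p$ takes the value $p_*$, and a maximizer exists by compactness. The optimality condition says that the Laguerre cell of a point of multiplicity $m$ has mass $m/N$. We cut it by parallel hyperplanes into $m$ pieces of mass $1/N$.
\end{proof}

We always choose $\phi$ as in the lemma, and call $p$ the pressure and $\rho$ the density of $Y$. Both are Lipschitz and $\rho$ is positive, although for now the bounds depend on $Y$ and $\epsilon$. We also set
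\[
b_i=N\int_{\Li i}x\,\rho\,dx\in\Li i,\qquad \ell_i=\max_{x\in\Li i}|x-b_i|,\qquad u(x)=\frac{|x|^2}{2}+\epsilon p(x).
\]
The function $u$ is convex. On $\Li i$ we have $\nabla u=y_i$ and $\nabla p=(y_i-x)/\epsilon$.

\medskip
We will use the interior regularity of optimal maps. It is due to Caffarelli \cite{Ca} (see also \cite[Chapter 4]{Vi}), and to Cordero-Erausquin \cite{CE} on the torus. For a continuous function $\psi$ we write $\psi^*(x)=\sup_z\,(x\cdot z-\psi(z))$, where $z$ ranges over $\Omega$, or over $\R^d$ in the periodic case.

\begin{thm}[\cite{Ca,CE}]\label{thm:caff}
Let $\rho,\rho'$ be positive Lipschitz probability densities on $\Omega$, and let $\psi$ be a continuous convex function with $\nabla\psi\#\rho=\rho'$. On the torus, assume that $\psi-|x|^2/2$ is periodic. Then $\psi$ and $\psi^*$ are $\C^2$ in $\Oi$, and $\nabla\psi$ is a diffeomorphism of $\Oi$ with inverse $\nabla\psi^*$.
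\end{thm}

Let $\W$ be the space of smooth divergence-free vector fields with compact support in $\Oi$. Take $\chi\in\C_c^\infty(\Oi)$, two orthonormal vectors $e,e'$ and $\omega>0$, and put $\nabla^\perp\chi=(\partial_{e'}\chi)e-(\partial_e\chi)e'$. The formula
\begin{equation}\label{eq:wave}
w^1+\mathrm i\,w^2=\exp(\mathrm i\,\omega\,e'\cdot x)\Big(\chi e+\frac{1}{\mathrm i\,\omega}\nabla^\perp\chi\Big)
\end{equation}
defines two fields $w^1,w^2\in\W$, which satisfy
\begin{equation}\label{eq:wave2}
w^1\otimes w^1+w^2\otimes w^2=\chi^2\,e\otimes e+\omega^{-2}\,\nabla^\perp\chi\otimes\nabla^\perp\chi .
\end{equation}

\textbf{Notation:} We write $h=N^{-1/d}$. Constants $C,c>0$ may depend on $\Omega$, $a$, $f$, $V$, $\Phi$ and the time step, but not on $N$, $\epsilon$ or the positions of the players. When the Hessian of $\psi$ is a measure, $\int D^2\psi(w,w')$ stands for $\sum_{j,l}\int w_jw'_l\,d(\partial_{jl}\psi)$.

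On the torus, distances in the energies are geodesic. We lift functions periodically to $\R^d$, and we lift discrete paths along shortest segments, a lifted path being defined up to an integer translation. The cell $\Li i$ is then a convex subset of $y_i+[-\frac12;\frac12]^d$, and its integer translates also count as cells. The function $\chi$ in \eqref{eq:wave} is supported in a ball of radius less than $1/2$, and fields built in such a ball are extended periodically.

\section{The fully discrete problem}\label{sec:discrete}

Let $M\geq1$ and $\delta=T/M$. We put $V_k=V$ for $k<M$ and $V_M=V+\Phi/\delta$. The initial positions $y_i^0\in\Omega$ are given, and $\mu_N^0$ is their empirical measure. A configuration $Y=(y_i^k)$, with $1\leq i\leq N$ and $1\leq k\leq M$, has the energy
\[
J_N(Y)=\sum_{k=1}^M\left[\frac1N\sum_{i=1}^N\left(\frac{|y_i^k-y_i^{k-1}|^2}{2\delta}+\delta V_k(y_i^k)\right)+\delta\Fe(Y^k)\right].
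\]
We denote by $Q_Y$ the empirical measure of the paths $(y_i^0,\dots,y_i^M)$. The corresponding time-discrete game is the minimization of
\[
J_\delta(Q)=\sum_{k=1}^M\left[\int\left(\frac{|x_k-x_{k-1}|^2}{2\delta}+\delta V_k(x_k)\right)dQ+\delta F(x_k\#Q)\right]
\]
among the laws $Q$ of paths $(x_0,\dots,x_M)$ in $\Omega$ such that $x_0\#Q=\mu^0$.

For $\tau\in[0;1]$, we say that $Y$ is \emph{$\tau$-stable} if there are vectors $r_i^k$ with $|r_i^k|\leq\tau$ such that, for every direction $\Xi=(\xi_i^k)$,
\[
J_N(Y+s\Xi)\geq J_N(Y)+\frac\delta N\sum_{i,k}\Big(s\,r_i^k\cdot\xi_i^k-\frac{\tau s^2}{2}|\xi_i^k|^2\Big)+o(s^2)\qquad\text{as }s\to0 .
\]
Local minimizers are $0$-stable, however small their basin. The case $\tau>0$ accounts for a computation which stops when the first and second order conditions hold up to a tolerance.

\begin{thm}\label{thm:main}
Let $d\geq2$, let $\Omega$, $a$, $V$, $\Phi$ be as in Section \ref{sec:prelim}, assume \textup{(H1)} and \textup{(H2)}, and fix $M$. Then $J_\delta$ has a unique minimizer $Q_\delta$. Suppose that, as $N\to\infty$ (possibly along a subsequence),
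\begin{equation}\label{eq:regime}
\epsilon_N\to0,\qquad\epsilon_NN^{1/d}\to+\infty,\qquad\tau_N\to0,\qquad\mu_N^0\to\mu^0\text{ narrowly}.
\end{equation}
Then every sequence $(Y_N)_N$ of $\tau_N$-stable configurations satisfies
\[
J_N(Y_N)\to\min J_\delta\qquad\text{and}\qquad Q_{Y_N}\to Q_\delta\ \text{ narrowly}.
\]
Moreover, for $1\leq k\leq M$, the density of $Y_N^k$ converges uniformly to that of $x_k\#Q_\delta$, and the gradient of its pressure converges in $L^2(\Omega)$.
\end{thm}

In particular, the difference between the highest and the lowest local minimum of $J_N$ tends to $0$. In the next statement, discrete paths are identified with piecewise affine curves.

\begin{cor}\label{cor:time}
Keep the assumptions on $d$, $\Omega$, $a$, $V$, $\Phi$. Let $f$ satisfy \textup{(H1)} and $f(s)\geq c\,s\log s-C$ for $s\geq0$, and assume that $\inf J<+\infty$. Fix sequences satisfying \eqref{eq:regime}. There are integers $\bar M_N\to\infty$ with the following property. Let $M_N\to\infty$ with $M_N\leq\bar M_N$, and let $Y_N$ be $\tau_N$-stable for the energy with $M_N$ time steps and congestion $f(s)+s\log s/M_N$. Then $J_N(Y_N)\to\min J$, the sequence $(Q_{Y_N})_N$ is tight, and all its cluster points minimize $J$. If $f$ satisfies \textup{(H2)}, the entropy need not be added.
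\end{cor}

\begin{rmk}
In \cite{Sar}, congestion is not penalized at the last time step. If $M\geq2$ and $\delta\|D^2\Phi\|_\infty<1$, each $y_i^M$ in a local minimizer of that variant solves a strongly convex problem and can be eliminated. One obtains a local minimizer of our energy with $M-1$ steps and the $\C^2$ terminal cost $\min_z\big(|\cdot-z|^2/2\delta+\Phi(z)\big)$, to which Theorem \ref{thm:main} applies.
\end{rmk}

The function $\Fe$ need not be twice differentiable, but an upper bound for its second variation is enough.

\begin{lem}\label{lem:var}
Let $Y$ be a cloud of $N$ points, $\Xi\in(\R^d)^N$ and $w\in\W$. Set
\[
H_Y(\Xi,w)=\frac1\epsilon\sum_i\int_{\Li i}\Big|\xi_i-\frac w\rho\Big|^2\rho\,dx+\int\rho^{-1}D^2p(w,w).
\]
Then, as $s\to0$,
\[
\Fe(Y+s\Xi)\leq\Fe(Y)+\frac{s}{N\epsilon}\sum_i\xi_i\cdot(y_i-b_i)+\frac{s^2}{2}H_Y(\Xi,w)+o(s^2).
\]
\end{lem}

\begin{proof}
The field $\sigma=w/\rho$ is Lipschitz and compactly supported, and $\nabla\cdot(\rho\sigma)=0$. Its flow $x\mapsto x+z_s(x)$ therefore preserves $\rho$. We keep the density $\rho$ as a competitor, and send $x+z_s(x)$ to $y_i+s\xi_i$ for $x\in\Li i$. Since $y_i-x=\epsilon\nabla p$ on this cell,
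\[
\Fe(Y+s\Xi)-\Fe(Y)\leq\sum_i\int_{\Li i}\Big(\nabla p\cdot(s\xi_i-z_s)+\frac{|s\xi_i-z_s|^2}{2\epsilon}\Big)\rho\,dx .
\]
The quotient $(z_s-s\sigma)/s^2$ is bounded, and it tends to $\frac12(\sigma\cdot\nabla)\sigma$ wherever $\sigma$ is differentiable. Because $w$ is divergence-free, $\int\nabla p\cdot w=0$ and $-\int\nabla p\cdot(w\cdot\nabla)\sigma=\int D^2p(w,\sigma)$. We conclude by dominated convergence.
\end{proof}

\begin{prop}\label{prop:opt}
Let $Y$ be $\tau$-stable, and put $y_i^{M+1}=y_i^M$ and $\xi_i^0=0$. For all $i$ and $1\leq k\leq M$,
\begin{equation}\label{eq:first}
\frac{y_i^{k+1}-2y_i^k+y_i^{k-1}}{\delta^2}=\frac{y_i^k-b_i^k}{\epsilon}+\nabla V_k(y_i^k)-r_i^k .
\end{equation}
For every direction $\Xi$ and all $w_1,\dots,w_M\in\W$,
\begin{equation}\label{eq:second}
\frac1N\sum_{i,k}\left(\frac{|\xi_i^k-\xi_i^{k-1}|^2}{\delta^2}+D^2V_k(y_i^k)(\xi_i^k,\xi_i^k)+\tau|\xi_i^k|^2\right)+\sum_kH_{Y^k}(\Xi^k,w_k)\geq0 .
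\end{equation}
Finally, if $\epsilon\leq1$, the points $y_i^k$ stay in a fixed compact set, and $|y_i^k-b_i^k|\leq A\epsilon$ for a constant $A$.
\end{prop}

\begin{proof}
On the torus, measuring the steps by the Euclidean length of their lifts can only increase the energy, and does not change it at $Y$. It thus preserves stability. We obtain \eqref{eq:first} and \eqref{eq:second} by comparing the definition of stability with Lemma \ref{lem:var}, at first and at second order in $s$.

In the convex case, fix $i$ and take $k$ which maximizes $|y_i^k|$. If $k\geq1$, the left-hand side of \eqref{eq:first} has a nonpositive scalar product with $y_i^k$. Hence $|y_i^k|\leq|b_i^k|+\epsilon(\|\nabla V_k\|_\infty+1)\leq C$. In both cases the steps $y_i^k-y_i^{k-1}$ are bounded, and \eqref{eq:first} gives the last claim.
\end{proof}

\section{The Moreau envelope at a stable configuration}\label{sec:cells}

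In this section we fix one time step of a $\tau$-stable configuration and drop the index $k$. Perturbing only this step in \eqref{eq:second}, we find a constant $\Lambda$ such that
\begin{equation}\label{eq:static}
|y_i-b_i|\leq A\epsilon\ \text{ for all }i,\qquad\frac\Lambda N\sum_i|\xi_i|^2+H_Y(\Xi,w)\geq0\ \text{ for all }\Xi\text{ and }w\in\W .
\end{equation}
We assume throughout that $\epsilon$ and $h/\epsilon$ are smaller than a suitable constant.

\begin{prop}\label{prop:cells}
We have $\ell:=\max_i\ell_i\leq C\sqrt{h\epsilon}$ and $|\nabla p|\leq A+1$. Consequently $|p|\leq C$, $c\leq\rho\leq C$ and $|\nabla\rho|\leq C$ in $\Omega$.
\end{prop}

The reason is that a long and thin cell is unstable: its player can slide along it, while the density returns outside the cell at little cost. For a given cell and $0<R\leq\ell_i$, write $B_R$ for the closed ball of centre $b_i$ and radius $R$, and
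\[
v(R)=|\Li i\cap B_R|,\qquad\lambda(R)=\frac{v(R)^{1/d}}{R},\qquad \kappa(R)=\|\nabla u-y_i\|_{L^\infty(\Omega\cap B_R)} .
\]
The function $\lambda$ is nonincreasing since the cell is convex, and $\kappa(R)\leq C$.

\begin{lem}\label{lem:vortex}
There are constants $R_*,\lambda_*>0$ such that, if $R\leq\min(\ell_i,R_*)$ and $\lambda(R)\leq\lambda_*$, then
\begin{equation}\label{eq:vortex}
N\,v(R)\min_{\Omega\cap B_R}\rho\leq C\,\frac{\lambda(R)\,\kappa(R)}{R}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:vortex}]
Multiply the inequality in \eqref{eq:static} by $\epsilon$, and use $\epsilon\Lambda\leq1$ and $D^2u=\mathrm{Id}+\epsilon D^2p$. The choice $\xi_i=\frac N2\int_{\Li i}w$, with $\xi_j=0$ for $j\neq i$, gives
\begin{equation}\label{eq:onecell}
\frac N2\Big|\int_{\Li i}w\,dx\Big|^2\leq\int\rho^{-1}D^2u(w,w)\qquad\text{for all }w\in\W .
\end{equation}
We now construct $w$, and omit the argument $R$ in $v$, $\lambda$ and $\kappa$.

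The convex set $K=\Li i\cap B_R$ contains $b_i$ and a point at distance $R$ from $b_i$. By John's theorem, $(b_i+K)/2$ contains an ellipsoid $E=x_0+P\,\overline B(0,1)$, and is contained in the dilation of $E$ by the factor $d$ about $x_0$. Here $P$ is symmetric, with eigenvalues $\alpha_1\geq\dots\geq\alpha_d>0$ and unit eigenvectors $e_1,\dots,e_d$. We have
\[
E\subset K\cap B_{R/2},\qquad c\,v\leq\det P\leq C\,v,\qquad\alpha_1\geq\frac{R}{4d},\qquad\alpha_d\leq C\lambda R,
\]
and the width of $K$ in the direction $e_d$ is at most $4d\alpha_d$.

If $\lambda_*$ is small, there is a vector $n$ such that
\[
|n\cdot e_d|=5d\alpha_d,\qquad|n|\leq C\alpha_d,\qquad E+[0;1]\,n\subset\Omega\cap B_R .
\]
On the torus, take $R_*=1/4$ and $n=5d\alpha_de_d$. Note that $B_R$ then meets no other translate of $\Li i$, because $|b_i-y_i|<1/4$. In the convex case, choose $R_*$ so that $\Omega$ contains a ball $B(o,2R_*)$. Take $z=o\pm R_*e_d$ with $|(z-x_0)\cdot e_d|\geq R_*$. Both $E$ and $E+z-x_0$ lie in $\Omega$, so a small positive multiple of $z-x_0$ is suitable. In both cases $E+n$ is contained in $B_R$ and disjoint from $K$, hence it is disjoint from $\Li i$.

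Fix a nonnegative $\chi_0\in\C_c^\infty(B(0,1/2))$ of integral $1$. Put $\chi(x)=\chi_0(P^{-1}(x-x_0))$ and $e=\alpha_1e_1/2$. With $\partial_e=e\cdot\nabla$ and $\partial_n=n\cdot\nabla$, define
\[
S(x)=\int_0^1\!\!\int_0^1\chi(x-se-tn)\,ds\,dt,\qquad w=(\partial_nS)\,e-(\partial_eS)\,n .
\]
Then $w\in\W$, with support in $E+[0;1]n$. In the formula
\[
\partial_nS(x)=\int_0^1\chi(x-se)\,ds-\int_0^1\chi(x-se-n)\,ds,
\]
the first term is supported in $E$ and the second in $E+n$. Thus $\int_{\Li i}\partial_nS=\det P$. The analogous formula for $\partial_eS$ gives $\int|\partial_eS|\leq2\det P$. For small $\lambda_*$ we obtain
\[
\Big|\int_{\Li i}w\,dx\Big|\geq(|e|-2|n|)\det P\geq cRv .
\]

Let $u_i$ be the affine function which agrees with $u$ on $\Li i$. Integrating along segments parallel to $n$ gives $0\leq u-u_i\leq\kappa|n|$ on the support of $w$. The vectors $P^{-1}e$ and $P^{-1}n$ are bounded, so the squared $L^2$ norms of $\partial_e^2S$, $\partial_e\partial_nS$ and $\partial_n^2S$ are at most $C\det P$. Two integrations by parts then yield
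\[
\int D^2u(w,w)=\int(u-u_i)\tr\big((Dw)^2\big)=2\int(u-u_i)\big((\partial_e\partial_nS)^2-\partial_e^2S\,\partial_n^2S\big)\leq C\kappa\lambda Rv .
\]
Since $D^2u\geq0$, the last two estimates and \eqref{eq:onecell} imply \eqref{eq:vortex}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cells}]
We do not yet know that $\rho$ is bounded below, so we begin with the cells whose weight is not too low. Put
\[
t_1=p_*-(A+1)\diam\Omega-1,\qquad t_0=t_1-(A+1)^2 .
\]

\emph{Step 1: if $\phi_i\geq t_0$, then $\ell_i<\sqrt\epsilon$.} Let $G(R)=g(\phi_i-R^2/2\epsilon)$. Since $|y_i-b_i|\leq A\epsilon$, the numbers $|x-y_i|^2$ and $|x-b_i|^2$ differ by at most $C\epsilon$ on $B_{\ell_i}$. By \eqref{eq:g} and the definition of $p$,
\begin{equation}\label{eq:profile}
\rho(x)\geq c\,G(|x-b_i|)\ \text{ on }\Omega\cap B_{\ell_i},\qquad\rho(x)\leq C\,G(|x-b_i|)\ \text{ on }\Li i .
\end{equation}
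Moreover $G(0)\leq CG(\sqrt\epsilon)$ and $G(\sqrt\epsilon)\geq g(t_0-\frac12)>0$. As the cell has mass $1/N$,
\begin{equation}\label{eq:lambda}
\lambda(R)\leq Ch/R\qquad\text{for }R\leq\min(\ell_i,\sqrt\epsilon).
\end{equation}

Suppose that $\ell_i\geq\sqrt\epsilon$. Let $R_j=2^j\sqrt\epsilon$, and let $m\geq0$ be the last index with $R_m\leq\min(\ell_i,R_*)$. Then $\ell_i\leq CR_m$. The monotonicity of $\lambda$ gives $v(R_{j+1})\leq2^dv(R_j)$ for $j<m$, and $v(\ell_i)\leq Cv(R_m)$. Cutting the cell into shells, we get
\[
1=N\int_{\Li i}\rho\,dx\leq C\sum_{j=0}^mN\,G(R_j)\,v(R_j).
\]
Also $\lambda(R_j)\leq\lambda(R_0)\leq Ch/\sqrt\epsilon\leq\lambda_*$. By Lemma \ref{lem:vortex} and \eqref{eq:profile}, the term of index $j$ is at most $C2^{-j}h/\epsilon$. Hence $1\leq Ch/\epsilon$, which is false when $h/\epsilon$ is small.

For such a cell, \eqref{eq:profile} now shows that the left-hand side of \eqref{eq:vortex}, at $R=\ell_i$, is at least $c$. By \eqref{eq:lambda}, either $\ell_i\leq Ch$ or the lemma applies. Therefore
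\begin{equation}\label{eq:dichotomy}
\phi_i\geq t_0\quad\Longrightarrow\quad\ell_i\leq Ch\quad\text{or}\quad\ell_i^2\leq Ch\,\kappa(\ell_i).
\end{equation}
Note that $\kappa(\ell_i)=|y_j-y_i|$ for some cell $\Li j$ which meets $B_{\ell_i}$, so that
\begin{equation}\label{eq:neighbour}
\kappa(\ell_i)\leq2A\epsilon+\ell_i+\ell_j .
\end{equation}

\emph{Step 2: if $\phi_i\geq t_1$, then $\ell_i<\epsilon$.} Consider first a cell with $\phi_i\geq t_0$ and $\ell_i\geq\epsilon$. By \eqref{eq:dichotomy}, $\kappa(\ell_i)\geq c\,\ell_i\,\epsilon/h$. The cell $j$ in \eqref{eq:neighbour} thus satisfies $\ell_j\geq2\ell_i$. Evaluating $p$ at a point $x\in\Li j\cap B_{\ell_i}$, we also find
\[
\phi_j\geq p(x)\geq\phi_i-\frac{(A+1)^2\ell_i^2}{2\epsilon}.
\]
Now start from a cell with $\phi_i\geq t_1$ and $\ell_i\geq\epsilon$, and iterate this construction. As long as the weights are at least $t_0$, the radii are less than $\sqrt\epsilon$ by Step 1. Since they at least double, their squares add up to at most $4\epsilon/3$. The next weight is then at least $t_1-\frac23(A+1)^2\geq t_0$. So the construction never stops, which is absurd because the radii are bounded.

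\emph{Step 3: conclusion.} A point where $p\geq t_1$ belongs to a cell with $\phi_i\geq t_1$. By Step 2, $|\nabla p|=|y_i-x|/\epsilon\leq A+1$ almost everywhere on $\{p\geq t_1\}$. The function $\max(p,t_1)$ is therefore $(A+1)$-Lipschitz on $\Omega$. It takes the value $p_*$, so it is everywhere at least $t_1+1$, and it coincides with $p$. It follows that all the cells have $\phi_i\geq t_1$ and $\ell_i<\epsilon$. Then \eqref{eq:neighbour} gives $\kappa(\ell_i)\leq C\epsilon$, and \eqref{eq:dichotomy} gives $\ell_i\leq C\sqrt{h\epsilon}$. The bounds on $\rho=ag(p)$ follow from \eqref{eq:g}.
\end{proof}

Inside the cells, $D^2p=-\mathrm{Id}/\epsilon$. The next estimate says that $p$ is nevertheless almost semiconvex, with an error $\ell/\epsilon\leq C\sqrt{h/\epsilon}$.

\begin{prop}\label{prop:semi}
Let $\sqrt\ell\leq s\leq1$, and let $\chi$ be a Lipschitz function with compact support in $\Oi$ (in a ball of radius less than $1/2$, on the torus). Assume that $|\chi|\leq s$ and $|\nabla\chi|\leq1/s$. Then, for every unit vector $e$,
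\[
\int\chi^2\,D^2p(e,e)\geq-C\int\chi^2\,dx-C\,\frac\ell\epsilon .
\]
\end{prop}

\begin{proof}
Suppose first that $\chi$ is smooth. Take the fields \eqref{eq:wave} with $\omega=1/(s\sqrt\ell)$. Let $\xi_i^1+\mathrm i\,\xi_i^2$ be the value at $b_i$ of $\exp(\mathrm i\,\omega\,e'\cdot x)\,\chi e/\rho$. By Proposition \ref{prop:cells}, for $m=1,2$,
\[
\Big|\xi_i^m-\frac{w^m}{\rho}\Big|\leq C\ell\Big(\omega s+\frac1s\Big)+\frac{C}{\omega s}\leq C\sqrt\ell\quad\text{on }\Li i,\qquad\frac1N\sum_i|\xi_i^m|^2\leq C\int\chi^2+C\ell .
\]
Since $u$ is convex with bounded gradient, the measure $D^2u$ has mass at most $C$ on $\Oi$. The total variation of $D^2p$ is thus at most $C/\epsilon$, and the last term of \eqref{eq:wave2} is bounded by $\ell$. Adding the inequalities \eqref{eq:static} for $(\Xi^1,w^1)$ and $(\Xi^2,w^2)$, we obtain
\[
\int\rho^{-1}\chi^2\,D^2p(e,e)\geq-C\int\chi^2-C\ell/\epsilon .
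\]
This extends to Lipschitz functions by mollification. It remains to apply it to $c\chi\sqrt\rho$, which satisfies the assumptions for a small constant $c$.
\end{proof}

\section{Convergence of stable configurations}\label{sec:limit}

Let $(Y_N)_N$ be as in Theorem \ref{thm:main}, and denote by $p_k^N$ and $\rho_k^N$ the pressure and the density of $Y_N^k$. By Propositions \ref{prop:opt} and \ref{prop:cells}, we can extract a subsequence along which
\[
Q_{Y_N}\to Q\ \text{ narrowly},\qquad p_k^N\to p_k,\quad\rho_k^N\to\rho_k=a\,g(p_k)\ \text{ uniformly}.
\]
The functions $p_k$ and $\rho_k$ are Lipschitz, and $\rho_k>0$. Every cell lies within distance $C\epsilon_N$ of its player, so $x_k\#Q=\rho_k$ for $k\geq1$. Also $x_0\#Q=\mu^0$. We put $U_k=\delta^2(p_k+V_k)$ and $x_{M+1}=x_M$.

\begin{prop}\label{prop:limit}
For $1\leq k\leq M$, the function $p_k$ is semiconvex, $\nabla p_k^N\to\nabla p_k$ in $L^2(\Omega)$, and
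\begin{equation}\label{eq:EL}
x_{k+1}-2x_k+x_{k-1}=\nabla U_k(x_k)\qquad Q\text{-almost everywhere}.
\end{equation}
Moreover, let $\sigma_0=0$, and let $\sigma_1,\dots,\sigma_M$ be continuous fields with compact support in $\Oi$, such that $\nabla\cdot(\rho_k\sigma_k)=0$ in the sense of distributions. Then
\begin{equation}\label{eq:stab}
\sum_{k=1}^M\left(\int|\sigma_k(x_k)-\sigma_{k-1}(x_{k-1})|^2\,dQ+\int\rho_k\,D^2U_k(\sigma_k,\sigma_k)\right)\geq0 .
\end{equation}
\end{prop}

\begin{proof}
Fix $k$, and write $\ell_N$ for the largest radius of a cell at this time step, so that $\ell_N/\epsilon_N\to0$. Proposition \ref{prop:semi}, applied with $s=1$ to a fixed smooth $\chi$, gives $D^2p_k\geq-C\,\mathrm{Id}$ in the limit.

Next, let $\zeta$ be a smooth cut-off function, and set
\[
s_N^2=2\|p_k^N-p_k\|_\infty+\ell_N,\qquad\chi_N=c\,\zeta\,\sqrt{p_k^N-p_k+s_N^2}.
\]
The quantity under the root lies between $s_N^2/2$ and $3s_N^2/2$. For a small $c$ depending on $\zeta$, we thus have $|\chi_N|\leq s_N$ and $|\nabla\chi_N|\leq1/s_N$. Summing Proposition \ref{prop:semi} over an orthonormal basis gives $\int\nabla(\chi_N^2)\cdot\nabla p_k^N\leq o(1)$, that is,
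\[
\limsup_{N\to\infty}\int\zeta^2\,\nabla(p_k^N-p_k)\cdot\nabla p_k^N\,dx\leq0 .
\]
The gradients are bounded and converge weakly, so they converge strongly in $L^2(\Omega)$.

Recall that $(y_i^k-b_i^k)/\epsilon_N$ is the average of $\nabla p_k^N$ over the cell, for the density $\rho_k^N$. For any continuous field $\Theta$, it follows that
\[
\frac1N\sum_i\Big|\frac{y_i^k-b_i^k}{\epsilon_N}-\Theta(y_i^k)\Big|\leq\int_\Omega|\nabla p_k^N-\Theta|\,\rho_k^N\,dx+o(1).
\]
Using \eqref{eq:first} and passing to the limit, we get
\[
\int\Big|\frac{x_{k+1}-2x_k+x_{k-1}}{\delta^2}-\nabla V_k(x_k)-\Theta(x_k)\Big|\,dQ\leq\int_\Omega|\nabla p_k-\Theta|\,\rho_k\,dx .
\]
Letting $\Theta\to\nabla p_k$ in $L^1(\Omega)$ proves \eqref{eq:EL}.

To prove \eqref{eq:stab}, assume first that the fields $w_k=\rho_k\sigma_k$ belong to $\W$. In \eqref{eq:second}, take $\xi_i^k=(w_k/\rho_k^N)(b_i^k)$. Then $\xi_i^k=\sigma_k(y_i^k)+o(1)$ uniformly, and the first term of $H_{Y^k}$ is $O(\ell_N^2/\epsilon_N)=o(1)$. Its second term equals
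\[
-\int\nabla p_k^N\cdot(w_k\cdot\nabla)\frac{w_k}{\rho_k^N}\,dx .
\]
The first factor converges strongly in $L^2$ and the second weakly, so this tends to $\int\rho_kD^2p_k(\sigma_k,\sigma_k)$. We obtain \eqref{eq:stab}. The general case follows by mollifying $w_k$, because $D^2U_k$ is a locally finite measure.
\end{proof}

These conditions are local. They do not say that $Q$ is induced by maps, nor that different streams of players cannot cross. We now derive both facts. Define, backward in time,
\begin{equation}\label{eq:psi}
\psi_{M+1}(x)=\frac{|x|^2}{2},\qquad\psi_k(x)=|x|^2+U_k(x)-\psi_{k+1}^*(x)\quad\text{for }k=M,\dots,1 .
\end{equation}
These functions are continuous on $\Omega$. On the torus, each $\psi_k-|x|^2/2$ is periodic.

\begin{prop}\label{prop:rigid}
For $1\leq k\leq M+1$, the function $\psi_k$ is convex, and $x_{k-1}=\nabla\psi_k(x_k)$ holds $Q$-almost everywhere.
\end{prop}

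\begin{proof}
This is obvious for $k=M+1$. Let $1\leq k\leq M$, and assume the result for all larger indices. Put $\rho_{M+1}=\rho_M$. For $k\leq j\leq M$, the map $\nabla\psi_{j+1}$ sends $\rho_{j+1}$ to $\rho_j$. By Theorem \ref{thm:caff}, $T_j=\nabla\psi_{j+1}^*$ is a $\C^1$ diffeomorphism of $\Oi$, and $x_{j+1}=T_j(x_j)$ almost everywhere. Then \eqref{eq:EL} reads $x_{k-1}=\nabla\psi_k(x_k)$. It remains to prove that $\psi_k$ is convex.

Let $w\in\W$. We stir the crowd at time $k$ and transport this perturbation to later times, by setting
\[
\sigma_j=0\ \text{ for }j<k,\qquad\sigma_k=w/\rho_k,\qquad\sigma_{j+1}(T_j(x))=DT_j(x)\,\sigma_j(x)\ \text{ for }k\leq j\leq M .
\]
These fields are continuous, with compact support in $\Oi$. They are admissible in \eqref{eq:stab}, since by induction on $j$ we have, for every $\C^1$ function $\zeta$,
\[
\int\nabla\zeta\cdot\sigma_{j+1}\,\rho_{j+1}\,dx=\int\nabla(\zeta\circ T_j)\cdot\sigma_j\,\rho_j\,dx=0 .
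\]

Write $\xi_j=\sigma_j(x_j)$, so that $\xi_{k-1}=0$ and $\xi_{M+1}=\xi_M$. For $j\geq k$ we have $D^2U_j=D^2\psi_j+DT_j-2\,\mathrm{Id}$ and $DT_j(x_j)\xi_j=\xi_{j+1}$. For $j>k$, the function $\psi_j$ is $\C^2$ and $D^2\psi_j(x_j)\xi_j=\xi_{j-1}$. The left-hand side of \eqref{eq:stab} is therefore
\[
\int\rho_k^{-1}D^2\psi_k(w,w)+\int\sum_{j=k}^M\Big(|\xi_j-\xi_{j-1}|^2+\xi_j\cdot(\xi_{j-1}-2\xi_j+\xi_{j+1})\Big)\,dQ .
\]
The term of index $j$ equals $\xi_j\cdot(\xi_{j+1}-\xi_j)-\xi_{j-1}\cdot(\xi_j-\xi_{j-1})$, so the sum telescopes to zero. Hence $\int\rho_k^{-1}D^2\psi_k(w,w)\geq0$ for all $w\in\W$, where $D^2\psi_k$ is a locally finite measure. We apply this to the two fields \eqref{eq:wave} and let $\omega\to\infty$. By \eqref{eq:wave2}, $\int\rho_k^{-1}\chi^2D^2\psi_k(e,e)\geq0$ for all $\chi$ and $e$. Thus $D^2\psi_k\geq0$, and $\psi_k$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
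For any path $z=(z_0,\dots,z_M)$ in $\Omega$, the definition \eqref{eq:psi} gives
\begin{align*}
\mathcal A(z)&:=\sum_{k=1}^M\Big(\frac{|z_k-z_{k-1}|^2}{2}+U_k(z_k)\Big)\\
&\phantom{:}=\frac{|z_0|^2}{2}-\psi_1^*(z_0)+\sum_{k=1}^M\big[\psi_k(z_k)+\psi_k^*(z_{k-1})-z_k\cdot z_{k-1}\big].
\end{align*}
The brackets are nonnegative, and they vanish $Q$-almost everywhere by Proposition \ref{prop:rigid}. Let $Q'$ be a competitor of finite energy, with marginals $\rho_k'$. It has the same initial marginal as $Q$, so $\int\mathcal A\,dQ'\geq\int\mathcal A\,dQ$. Since $p_k\in\partial f(\rho_k/a)$, we conclude that
\[
J_\delta(Q')-J_\delta(Q)=\frac1\delta\int\mathcal A\,d(Q'-Q)+\delta\sum_{k=1}^M\Big(F(\rho_k')-F(\rho_k)-\int_\Omega p_k(\rho_k'-\rho_k)\Big)\geq0 .
\]
In case of equality, strict convexity gives $\rho_k'=\rho_k$, and the vanishing of the brackets gives $z_{k-1}=\nabla\psi_k(z_k)$ for $Q'$-almost every path. Then $Q'=Q$. So $Q$ is the unique minimizer of $J_\delta$. Sequences to which this argument applies do exist, since $J_N$ has global minimizers.

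The limits $Q$ and $\rho_k$ do not depend on the subsequence, and by \eqref{eq:EL} neither does $\nabla p_k$. The whole sequence therefore converges. Finally, Lemma \ref{lem:dual} gives
\[
\mathcal F_{\epsilon_N}(Y_N^k)=\int_\Omega\big(p_k^Ng(p_k^N)-f^*(p_k^N)\big)\,a\,dx+\frac{\epsilon_N}{2}\int_\Omega|\nabla p_k^N|^2\rho_k^N\,dx\longrightarrow F(\rho_k).
\]
The other terms of $J_N$ pass to the limit by narrow convergence, so $J_N(Y_N)\to J_\delta(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
Let $f_M(s)=f(s)+s\log s/M$, or $f_M=f$ if (H2) holds and no entropy is added. It satisfies (H1) and (H2). Denote by $F_M$ the associated congestion, by $Q^M$ the minimizer of the game with $M$ steps, and by $m_M$ its energy. By Theorem \ref{thm:main}, there is an increasing sequence $(N_M)_M$ with the following property: for $N\geq N_M$, every $\tau_N$-stable configuration $Y$ with $M$ steps has energy within $1/M$ of $m_M$, and $Q_Y$ is within $1/M$ of $Q^M$ in the L\'evy--Prokhorov distance. Put $\bar M_N=\max\{M\mid N_M\leq N\}$ for $N\geq N_1$. It is then enough to prove the conclusions for $m_M$ and $Q^M$, as $M\to\infty$.

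Let $Q$ be admissible for $J$, with $J(Q)<+\infty$. Draw $\gamma$ according to $Q$ and, independently, $\vartheta$ uniformly in $[0;1]$. Put $x_0=\gamma(0)$ and $x_k=\gamma((k-\vartheta)\delta)$ for $k\geq1$. The discrete kinetic energy of this path is at most that of $\gamma$. The law of $x_k$ is the average of $e_t\#Q$ over $[(k-1)\delta;k\delta]$, so by Jensen's inequality the discrete congestion is at most $\int_0^TF_M(e_t\#Q)\,dt$. The growth assumption on $f$ shows that this tends to $\int_0^TF(e_t\#Q)\,dt$. The potential terms converge by dominated convergence. Hence $\limsup m_M\leq\inf J$.

Since $F$ is bounded below and $f_M\geq f-1/M$, the kinetic energies of the $Q^M$ are bounded, and these measures are tight. Suppose that $Q^M\to Q$ along a subsequence. For every $t$, the kinetic bound shows that $e_{\lceil t/\delta\rceil\delta}\#Q^M\to e_t\#Q$. The kinetic energy and $F$ are l.s.c., so Fatou's lemma gives $J(Q)\leq\liminf m_M$ along this subsequence. Thus $Q$ minimizes $J$, and $m_M\to\min J$.
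\end{proof}

\section{Spurious local minimizers}\label{sec:spurious}

We finally show that, in the plane, the condition $\epsilon_NN^{1/d}\to\infty$ cannot be replaced by $\epsilon_NN^{1/d}\geq K$, however large $K$ is. The mechanism is the pinning of an elastic chain in a periodic potential, familiar from the Frenkel--Kontorova model \cite{AA}.

\begin{thm}\label{thm:sharp}
Let $\Omega=\T^2$, $a=1$, $V=\Phi=0$ and $\mu^0=dx$. Assume \textup{(H1)} and \textup{(H2)}, and fix $M$. Let $N\to\infty$ along the integers $N=2n\lfloor n/\sqrt3\rfloor$, and suppose that $N\epsilon_N\to\infty$ and that $\sqrt N\epsilon_N$ is bounded. There are initial positions with $\mu_N^0\to\mu^0$, and strict local minimizers $Y_N$ of $J_N$, such that
\[
\liminf_{N\to\infty}J_N(Y_N)>\lim_{N\to\infty}\min J_N=\min J_\delta=Tf(1).
\]
\end{thm}

\begin{proof}
\emph{Step 1: sliding rows.} Let $m=2\lfloor n/\sqrt3\rfloor$ and $\varrho=n/m$, so that $\varrho\to\sqrt3/2$. For $t\in\R$, let $Z(t)$ be the cloud of the $N=nm$ points
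\[
\Big(\frac{j-t/2}{n},\frac lm\Big)\ \text{ for $l$ even},\qquad\Big(\frac{j+1/2+t/2}{n},\frac lm\Big)\ \text{ for $l$ odd},
\]
with $0\leq j<n$ and $0\leq l<m$. We only use $t=q+s$ with $q\in\mathbb Z$ and $|s|\leq\eta$, where $\eta\leq1/10$ is a small absolute constant fixed in Step 2. The cloud is then close to a triangular lattice, and its Voronoi cells are hexagons. It is invariant under the reflection across each row, and under the half-turn about the midpoint of two points in adjacent rows. Hence the cells are congruent, and the edge $\Sigma_{ij}$ between two neighbours is centred at $(y_i+y_j)/2$.

By the intermediate value theorem, \eqref{eq:cells} holds for these cells with equal weights, and with a pressure which takes the value $p_*$. Then $|p-p_*|\leq C/(N\epsilon)$, so $\rho\to1$ uniformly. After translation and dilation by $n$, the cell of a point in an even row is
\[
|x_1|\leq\tfrac12,\qquad2\varrho\,|x_2|\leq\varrho^2+\tfrac14+s^2-2sx_1-|x_1-s| .
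\]
It has area $\varrho$ and centroid $\big(s(1-4s^2)/(12\varrho^2),0\big)$. By symmetry, and uniformly in $s$,
\begin{equation}\label{eq:force}
y_i-b_i=\pm\Big(\frac{\pi_n(s)}{n},0\Big),\qquad\pi_n(s)=\frac{s(1-4s^2)}{9}+o(1),
\end{equation}
with the sign $+$ on odd rows and $-$ on even rows.

\emph{Step 2: these clouds are stable in every direction.} We claim that, for small $\eta$ and large $n$, each such cloud $Y=Z(t)$ satisfies
\begin{equation}\label{eq:lower}
\Fe(Y+\Xi)\geq\Fe(Y)+\frac{1}{N\epsilon}\sum_i\xi_i\cdot(y_i-b_i)+o(|\Xi|^2)\qquad\text{as }\Xi\to0 .
\end{equation}
Apply \eqref{eq:dual} to $Y+\Xi$ with the weights $\phi_i+|\xi_i|^2/2\epsilon$. The $i$-th function in the maximum which defines $p$ increases by $L_i/\epsilon$, where $L_i(x)=\xi_i\cdot(x-y_i)$. In $\Li i$, at distance $z$ from $\Sigma_{ij}$, the new maximum exceeds $p+L_i/\epsilon$ by $(L_j-L_i-|y_i-y_j|z)_+/\epsilon$. This fails only near the vertices, on a set of area $O(|\Xi|^2)$. Also, $g$ is locally Lipschitz, and it is differentiable at $p(x)$ for almost every $x$. Expanding $f^*$ and integrating in $z$, we obtain \eqref{eq:lower} with the additional term $B(\Xi)/(2N\epsilon)$ on the right, where
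\[
B(\Xi)=\sum_i|\xi_i|^2-\sum_{\{i,j\}}\frac{N}{|y_i-y_j|}\int_{\Sigma_{ij}}(L_i-L_j)^2\rho-\frac N\epsilon\sum_i\int_{\Li i}g'(p)\,L_i^2 .
\]
The second sum runs over pairs of neighbours. We must show that $B\geq0$.

Constant directions lie in the kernel of $B$. Indeed, since $\nabla\rho=-g'(p)(x-y_i)/\epsilon$ on $\Li i$, the polar form of $B$ evaluated at $(\bar\xi,\dots,\bar\xi)$ and $\Xi$ is
\[
\sum_i\Big(\bar\xi\cdot\xi_i-N\int_{\partial\Li i}L_i\,\rho\,\bar\xi\cdot\nu+N\int_{\Li i}L_i\,\bar\xi\cdot\nabla\rho\Big),
\]
where $\nu$ is the outer normal. Each term vanishes by the divergence theorem.

Let $\nu_{ij}$ be the unit vector from $y_i$ to $y_j$, and parametrize $\Sigma_{ij}$ by $x=(y_i+y_j)/2+z\nu_{ij}^\perp$. The edge and the density on it are symmetric in $z$. The off-diagonal block of $B$ is therefore
\[
\frac{N}{|y_i-y_j|}\int_{\Sigma_{ij}}(x-y_i)\otimes(x-y_j)\,\rho=-\alpha_{ij}\,\nu_{ij}\otimes\nu_{ij}+\beta_{ij}\,\nu_{ij}^\perp\otimes\nu_{ij}^\perp,
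\]
with $\alpha_{ij}=\frac N4|y_i-y_j|\int_{\Sigma_{ij}}\rho$ and $\beta_{ij}=\frac{N}{|y_i-y_j|}\int_{\Sigma_{ij}}z^2\rho$. These blocks are symmetric, and each row of blocks sums to zero. Hence
\[
B(\Xi)=\sum_{\{i,j\}}\Big[\alpha_{ij}\big((\xi_i-\xi_j)\cdot\nu_{ij}\big)^2-\beta_{ij}\big((\xi_i-\xi_j)\cdot\nu_{ij}^\perp\big)^2\Big].
\]
For regular hexagons of area $1/N$ and $\rho=1$, one finds $\alpha_{ij}=1/6$ and $\beta_{ij}=1/54$. Our coefficients are as close to these values as we wish when $\eta$ is small and $n$ is large.

The segments between neighbours cut the torus into triangles of equal area. Let $G$ be the gradient of the piecewise affine interpolation of $\Xi$, and let $G_s$ be its symmetric part. For the three edge directions of an equilateral triangle,
\[
\sum(\nu\cdot G\nu)^2=\tfrac34|G_s|^2+\tfrac38(\tr G)^2,\qquad\sum(\nu^\perp\cdot G\nu)^2\leq\sum|G\nu|^2=\tfrac32|G|^2 .
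\]
In the regular case with side $1/n$, the three edges of a triangle thus contribute at least $n^{-2}(\frac18|G_s|^2-\frac1{36}|G|^2)$ to $B$. By continuity, for small $\eta$ and large $n$, they contribute at least $n^{-2}(\frac18|G_s|^2-\frac1{16}|G|^2)$ in our case. Each edge belongs to two triangles, and Korn's identity on the torus reads $2\int|G_s|^2=\int|G|^2+\int(\tr G)^2$. Summing over the triangles gives $B\geq0$, and \eqref{eq:lower} follows. Together with Lemma \ref{lem:var}, it also gives the derivative of $\Fe$ in every direction.

\emph{Step 3: a pinned configuration.} Choose $K$ such that $\epsilon_N\leq K/n$, and put
\[
c_0=\min\Big(\frac12,\frac{\delta^2\eta}{10K}\Big),\qquad q=\lfloor c_0n\rfloor .
\]
The players start from $Z(0)$. Consider the configurations $Y^k=Z(t_k)$ with $(t_1,\dots,t_M)\in[q-\eta;q+\eta]^M$, and let $E(t_1,\dots,t_M)$ be their energy. With $t_0=0$ and $t_{M+1}=t_M$, formula \eqref{eq:force} gives
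\[
n^2\,\partial_{t_k}E=\frac{2t_k-t_{k-1}-t_{k+1}}{4\delta}+\frac{\delta}{2\epsilon_N}\,\pi_n(t_k-q).
\]
The first term is at most $(q+1)/4\delta$ in absolute value. For large $n$, on the face $t_k=q\pm\eta$, the second term has the sign $\pm$ and is at least $\delta\eta n/(20K)$ in absolute value. It therefore dominates, and $E$ attains its minimum in the interior of the cube. Let $Y_N$ be the corresponding configuration.

By \eqref{eq:force}, the gradient of $J_N$ with respect to $y_i^k$ has the form $\pm(c_k,0)$, according to the parity of the row. Since $\partial_{t_k}E=0$, we have $c_k=0$. Then \eqref{eq:lower} yields
\[
J_N(Y_N+\Xi)\geq J_N(Y_N)+\frac{1}{2\delta N}\sum_{i,k}|\xi_i^k-\xi_i^{k-1}|^2+o(|\Xi|^2).
\]
The quadratic form is positive definite because $\xi_i^0=0$, so $Y_N$ is a strict local minimizer.

By Jensen's inequality, $F\geq f(1)$ on $\Prob(\T^2)$. Hence
\[
J_N(Y_N)\geq Tf(1)+\frac{(q-\eta)^2}{8\delta n^2}\longrightarrow Tf(1)+\frac{c_0^2}{8\delta}.
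\]
On the other hand, players who stay at $Z(0)$ have energy at most $Tf(1)+C/(N\epsilon_N)$, and the uniform crowd at rest has energy $Tf(1)$. This concludes the proof.
\end{proof}

\begin{rmk}
Theorem \ref{thm:main} is false for $d=1$. Take $\Omega=[0;1]$, $a=1$, $M=T=1$, $V=\Phi=0$, and let $f$ be the convex indicator function of $\{1\}$, which satisfies (H1) and (H2). Put $b_i=(i-\frac12)/N$ and $y_i^0=|2b_i-1|$, so that $\mu^0=dx$ and $\min J_\delta=0$. On the open set $\{y_1<\dots<y_N\}$, the function $\Fe$ equals $\frac{1}{2N\epsilon}\sum(y_i-b_i)^2$ plus a positive constant. For $\epsilon<1/2$, the points $y_i=(b_i+\epsilon y_i^0)/(1+\epsilon)$ are increasing, and so they form a strict local minimizer. As $N\to\infty$ and $\epsilon\to0$, its kinetic energy tends to $\frac12\int_0^1(x-|2x-1|)^2dx>0$.
\end{rmk}

\begin{rmk}
Hypothesis (H2) cannot be dropped either. Take hard congestion on $\Omega=[-1;10]^2$, with $a=1$ and $V=0$, and let $N=n^2$ players start from a regular grid of $[0;4]^2$. Let $\Phi$ vanish near this square and be very negative on $[7;9]^2$, so that $\min J_\delta<0$. The discs of area $1/N$ centred at the players are disjoint and contained in $\Omega$, so the grid is a global minimizer of $\Fe$. Staying at rest is thus a local minimizer of $J_N$ for every $\epsilon$, and its energy is nonnegative. By Theorem \ref{thm:main}, once any positive multiple of the entropy is added, no such energy gap survives in the regime \eqref{eq:regime}.
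\end{rmk}

\end{document}
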